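\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{MDDO as a Squared Covariance: An Elementary Proof of the Convergence Rate of Functional Slicing-Free Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional Slicing-Free Inverse Regression (FSFIR) estimates the central subspace of a functional regression from the Martingale Difference Divergence Operator (MDDO). Tian, Yu, Li, Chen and Chen obtain its convergence rate by combining an exponential inequality for pairwise statistics, random matrix theory, and a $\sin\Theta$ theorem for non-self-adjoint operators. We give a short, self-contained proof that uses none of these. The MDDO is a cross-covariance operator times its adjoint, so the only probabilistic estimate needed is the variance of one sample mean. The subspace error is then bounded by writing down, for each true direction, a nearby vector in the estimated subspace. For sample size $n$ and cutoff $m$, the mean squared error is $O(m^{1-2\alpha_2}+m^{2\alpha_1}/n)$, where $\alpha_1$ and $\alpha_2$ are the decay exponents of the spectrum and of the signal. This contains the original theorem, needs fourth moments in place of sub-Gaussian tails, and gives a faster rate at a larger cutoff.
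\end{abstract}

\section{Introduction}

Many regression problems have a curve as predictor and a response that depends on only a few linear features of that curve. Sufficient dimension reduction (SDR) seeks the span of these features, called the central subspace. Sliced inverse regression \cite{li1991} and its functional version \cite{ferre2003} estimate it after dividing the responses into slices. FSFIR \cite{tian2023,tian2026} instead weights each pair of observations by the distance between their responses.

The main theorem of Tian, Yu, Li, Chen and Chen \cite[Theorem 3]{tian2026} says that, for $0<\gamma<5/(4(\alpha_1+\alpha_2+3))$, the FSFIR estimate $\wh\cS_m$ of the central subspace $\cS$ satisfies
\begin{equation}\label{eq:target}
\E\|P_{\cS}-P_{\wh\cS_m}\|^2\lesssim n^{-\frac{(2\alpha_2-1)(1-2\gamma)}{2\alpha_1+2\alpha_2+1}}
\qquad\text{when}\quad m\asymp n^{\frac{1-2\gamma}{2\alpha_1+2\alpha_2+1}}.
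\end{equation}
Their proof, whose route is already described in \cite{tian2023}, is the only one we know of. It has three main parts.
(1) \textit{Entrywise Concentration:} the empirical MDDO is controlled entry by entry, through an exponential inequality of Mai et al.\ \cite{mai2023} that rests on the theory of $U$-statistics.
(2) \textit{Random Matrix Theory:} the inverse sample covariance is compared with its population value, through singular value bounds for sub-Gaussian matrices \cite{vershynin2010}.
(3) \textit{Operator Perturbation:} a $\sin\Theta$ theorem \cite{seelmann2014} is applied once to the truncation error and once, after symmetrization, to the estimation error. Both applications need lower bounds on smallest positive singular values.

All three parts can be avoided. Apart from textbook facts about Hilbert spaces and conditional expectation, our proof uses one classical integral and the uniqueness of Fourier transforms. No lemma of \cite{tian2023,tian2026} is assumed.

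\paragraph{Major Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{One Variance Bound:} Both empirical operators are polynomials in a single sample mean. Its variance replaces parts (1) and (2) (Lemma \ref{lem:sampling}).
\item \textbf{One Linear Identity:} Each true direction solves a linear equation that remains exact after truncation. The empirical version of this equation gives a nearby vector in $\wh\cS_m$, which replaces part (3) (Lemma \ref{lem:approx}).
\item \textbf{A Stronger Guarantee:} We obtain \eqref{eq:target} for every $\gamma\in[0,1/2)$ under weaker assumptions, and the faster rate $n^{-(2\alpha_2-1)/(2\alpha_1+2\alpha_2-1)}$ at a larger cutoff (Corollary \ref{cor:rates}).
\end{itemize}

\paragraph{Organization}
Section \ref{sec:related} credits the ideas we use. Section \ref{sec:mddo} factorizes the MDDO, and Section \ref{sec:ident} identifies its image. Section \ref{sec:rate} recalls the algorithm and states the error bounds, and Section \ref{sec:disc} discusses their scope. Appendices \ref{app:factor}--\ref{app:main} give the proofs in the same order.

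\paragraph{Notations}
We work in $\cH=L^2([0,1])$. On operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert--Schmidt norm, $A^*$ the adjoint and $A^\dagger$ the Moore--Penrose inverse. The orthogonal projection onto a closed subspace $V$ is $P_V$. For vectors $x,y$ in possibly different Hilbert spaces, $x\otimes y$ is the map $z\mapsto\ang{x,z}y$, and $\|x\otimes y\|_{\rm HS}=\|x\|\|y\|$. Constants in $\lesssim$ and $\asymp$ may depend on the law of the data and on the constants in the assumptions, but not on $n$ or $m$.

\section{Related Work}\label{sec:related}

\paragraph{Inverse Regression and Martingale Difference Divergence}
The divergence is due to Shao and Zhang \cite{shao2014}, with matrix and functional versions in \cite{lee2018,lee2020}. Mai et al.\ \cite{mai2023} use it for slicing-free SDR with vector predictors. Our Theorem \ref{thm:image} is known \cite[Corollary 1]{tian2026}, and we prove it only to keep the argument self-contained. Its use of the linearity condition follows Li \cite{li1991} and Ferr\'e and Yao \cite{ferre2003}.

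\paragraph{Distances and Hilbert Space Embeddings}
Euclidean distance is a squared distance in a Hilbert space \cite{schoenberg1938}. This fact underlies distance covariance and its link to kernel methods \cite{szekely2007,lyons2013,sejdinovic2013}. The closest precedent for our Lemma \ref{lem:factor} is due to Ying and Yu \cite[Proposition 2]{ying2020}, who write the quadratic form of a distance-weighted inverse regression operator as a squared covariance. We apply the same idea to the empirical distribution as well as to the population.

\paragraph{Rates for Regularized Inverses}
Root-$n$ bounds for covariance operators in Hilbert--Schmidt norm are standard; see for example \cite{fukumizu2007}. So is dividing such a bound by the regularization level. It appears in the rate of Li and Song \cite{lisong2017} for Tikhonov-regularized nonlinear SDR, recently sharpened in \cite{choi2026}. For the sliced functional estimator, Chen et al.\ \cite{chen2023} prove a minimax rate under additional assumptions. These results concern other estimators and do not give \eqref{eq:target}. The bound \eqref{eq:rank} below, a case of Weyl's inequality, is also a step in \cite{tian2026}. What we add is the reduction of \eqref{eq:target} to these elementary facts, through the fixed preimages in Lemma \ref{lem:approx}.

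\section{The MDDO as a Squared Covariance}\label{sec:mddo}

\paragraph{Setup}
Let $(X,Y)$ be a random element of $\cH\times\R^q$ with $\E X=0$.

\begin{assumption}[Fourth Moments]\label{as:moment}
$\E[\|X\|^4+\|Y\|^4]<\infty$.
\end{assumption}

As in \cite{tian2026}, the covariance $\Gamma=\E[X\otimes X]$ is taken to be injective. It then has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $\phi_j$. Let $\cH_m=\mathrm{span}\{\phi_1,\dots,\phi_m\}$ and $\Pi_m=P_{\cH_m}$. For any operator $A$ on $\cH$ we write $A_m=\Pi_mA\Pi_m$.

\begin{definition}[MDDO, Pairwise Form]
With $(X',Y')$ an independent copy of $(X,Y)$, set
\[
M=-\E\big[\|Y-Y'\|\,X\otimes X'\big].
\]
\end{definition}

Let $\cF$ be $L^2(\R^q;\mathbb C)$, viewed as a real Hilbert space with $\ang{f,g}=\mathrm{Re}\int f\bar g$. For $y\in\R^q$ define
\[
\psi(y)(s)=\frac{e^{\mathrm i\ang{s,y}}-1}{\sqrt{c_q\|s\|^{1+q}}},\qquad s\in\R^q\setminus\{0\},
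\]
where $c_q\in(0,\infty)$ is the constant in the identity
\begin{equation}\label{eq:integral}
\int_{\R^q}\frac{1-\cos\ang{s,y}}{\|s\|^{1+q}}\,\mathrm ds=c_q\|y\|.
\end{equation}
This identity \cite[Lemma 1]{szekely2007} holds because the integral converges, is rotation invariant in $y$, and is homogeneous of degree one. We do not need the value of $c_q$.

\begin{lemma}[Factorization]\label{lem:factor}
We have $\|\psi(y)\|^2=2\|y\|$. Let $(Z,W)\in\cH\times\R^q$ have finite second moments, let $(Z',W')$ be an independent copy, and put $B=\E[\psi(W)\otimes Z]$ and $a=\E[\|W\|Z]$. Then
\[
-\E\big[\|W-W'\|\,Z\otimes Z'\big]=BB^*-a\otimes\E Z-\E Z\otimes a .
\]
In particular, $M=CC^*$ with $C=\E[\psi(Y)\otimes X]$, so $M$ is positive semi-definite.
\end{lemma}

\section{Identifying the Central Subspace via MDDO}\label{sec:ident}

The central subspace $\cS$ is the smallest closed subspace of $\cH$ such that $Y$ and $X$ are conditionally independent given $P_\cS X$. As in \cite{tian2026}, it is assumed to exist and to have a finite basis $\beta_1,\dots,\beta_d$.

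\begin{assumption}[Linearity and Coverage]\label{as:sdr}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item For each $b\in\cH$ there is $\beta\in\cS$ with $\E[\ang{X,b}\mid P_\cS X]=\ang{X,\beta}$ almost surely.
\item The operator $\Lambda=\mathrm{var}(\E[X\mid Y])$ has rank $d$.
\end{enumerate}
\end{assumption}

Allowing an intercept in (i) would change nothing, since $\E X=0$ forces it to vanish.

\begin{theorem}[Image of the MDDO]\label{thm:image}
Under Assumptions \ref{as:moment} and \ref{as:sdr}, $M\cH=\Gamma\cS$.
\end{theorem}

\section{Algorithm and Convergence Guarantees}\label{sec:rate}

\subsection{The FSFIR Estimator}

Let $(X_j,Y_j)$, $1\le j\le n$, be independent copies of $(X,Y)$, and let $\bar X=n^{-1}\sum_jX_j$. In our notation, Algorithm 1 of \cite{tian2026} is the following.
\begin{enumerate}
\item Put $Z_j=X_j-\bar X$, and form
\[
\wh\Gamma=\frac1n\sum_{j=1}^nZ_j\otimes Z_j,\qquad
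\wh M=-\frac1{n^2}\sum_{j,k=1}^n\|Y_j-Y_k\|\,Z_j\otimes Z_k .
\]
\item Truncate them to $\wh\Gamma_m=\Pi_m\wh\Gamma\Pi_m$ and $\wh M_m=\Pi_m\wh M\Pi_m$.
\item Take orthonormal eigenfunctions for the $d$ largest eigenvalues of $\wh M_m$, breaking ties by any measurable rule. Let $Q$ be the projection onto their span.
\item Return $\wh\cS_m=\wh\Gamma_m^\dagger Q\cH$, a subspace of dimension at most $d$.
\end{enumerate}
We call this the \emph{centered} version. The appendix of \cite{tian2026} analyzes the \emph{uncentered} version, in which $Z_j=X_j$. Every statement below holds for both.

\subsection{Convergence Rate}

\begin{assumption}[Decay]\label{as:decay}
There are $\alpha_1>0$ and $\alpha_2>1/2$ such that $\lambda_j\gtrsim j^{-\alpha_1}$ and $|\ang{\beta_i,\phi_j}|\lesssim j^{-\alpha_2}$ for all $i\le d$ and $j\ge1$.
\end{assumption}

A change of basis in $\cS$ affects only the constant here, so from now on $\beta_1,\dots,\beta_d$ are orthonormal. The sample enters the analysis through one number, which does not depend on $m$:
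\[
\delta=\min\{\ve,\lambda_1\},\qquad\text{where}\quad\ve=\|\wh M-M\|+\|\wh\Gamma-\Gamma\| .
\]

\begin{lemma}[Sampling Error]\label{lem:sampling}
Under Assumption \ref{as:moment}, $\E\delta^2\lesssim1/n$.
\end{lemma}

\begin{lemma}[Deterministic Approximation]\label{lem:approx}
Under Assumptions \ref{as:moment} and \ref{as:sdr}, there are constants $m_0$ and $K$ such that, for every sample of any size, every $m\ge m_0$ and every $i\le d$,
\[
\dist(\beta_i,\wh\cS_m)\le\|\beta_i-\Pi_m\beta_i\|+K\delta/\lambda_m .
\]
\end{lemma}

\begin{theorem}[Error Bound]\label{thm:main}
Under Assumptions \ref{as:moment}--\ref{as:decay}, for all $n,m\ge1$,
\[
\E\|P_\cS-P_{\wh\cS_m}\|^2\le\E\|P_\cS-P_{\wh\cS_m}\|_{\rm HS}^2\lesssim m^{1-2\alpha_2}+\frac{m^{2\alpha_1}}{n}.
\]
\end{theorem}

\begin{corollary}[Convergence Rate]\label{cor:rates}
Under Assumptions \ref{as:moment}--\ref{as:decay}, the bound \eqref{eq:target} holds for every $\gamma\in[0,1/2)$. Moreover, the cutoff $m\asymp n^{1/(2\alpha_1+2\alpha_2-1)}$ gives
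\[
\E\|P_\cS-P_{\wh\cS_m}\|^2\lesssim n^{-\frac{2\alpha_2-1}{2\alpha_1+2\alpha_2-1}}.
\]
\end{corollary}

\paragraph{Interpretation}
Corollary \ref{cor:rates} contains Theorem 3 of \cite{tian2026} in full. The condition $\E\|X\|^4<\infty$ is a standing assumption in Section 3 of that paper, and its sub-Gaussian condition on $Y$ gives $\E\|Y\|^4<\infty$. Our Assumptions \ref{as:sdr} and \ref{as:decay} are its linearity, coverage and decay conditions. Its range of $\gamma$ lies inside ours, because $5/(4(\alpha_1+\alpha_2+3))<1/2$. In both results the constant depends on the law of $(X,Y)$.

\section{Discussion}\label{sec:disc}

Two choices make the proof short. First, the sampling error is measured before truncation, in a Hilbert space norm. This needs no union bound and loses no factor of $m$. Second, we never compare $\wh\Gamma_m^\dagger$ with $\Gamma_m^\dagger$, or empirical eigenspaces with population ones. Since $\dim\wh\cS_m\le d$, it is enough that $\wh\cS_m$ contains a vector near each $\beta_i$.

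\paragraph{Limitations and Future Directions}
Like the theorem it reproves, our result uses the population projection $\Pi_m$ and a known dimension $d$. It does not cover truncation to empirical principal components. We also make no claim of optimality. For the sliced estimator, Chen et al.\ \cite{chen2023} obtain the faster rate $n^{-(2\alpha_2-1)/(\alpha_1+2\alpha_2)}$ in probability, under conditions that include eigenvalue gaps and bounded fourth moments of the normalized scores. It would be natural to seek an equally short proof of that rate for FSFIR.

\appendix

\section{Proof of Lemma \ref{lem:factor}}\label{app:factor}

\begin{proof}
Since $|e^{\mathrm iu}-e^{\mathrm iv}|^2=2-2\cos(u-v)$, identity \eqref{eq:integral} gives $\|\psi(y)-\psi(y')\|^2=2\|y-y'\|$. As $\psi(0)=0$, the map $\psi:\R^q\to\cF$ is well defined and continuous, and $\|\psi(y)\|^2=2\|y\|$. Expanding the square,
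\[
-\|W-W'\|=\ang{\psi(W),\psi(W')}-\|W\|-\|W'\| .
\]
Multiply by $Z\otimes Z'$ and note that
\[
\ang{\psi(W),\psi(W')}\,Z\otimes Z'=(\psi(W')\otimes Z')(\psi(W)\otimes Z)^* .
\]
Taking expectations and using independence gives the formula.
\end{proof}

\section{Proof of Theorem \ref{thm:image}}

\begin{proof}
Fix $b\in\cH$ and put $\xi=\ang{X,b}$. Since $\E\xi=0$, the element $C^*b=\E[\xi\psi(Y)]$ of $\cF$ is the function
\[
s\mapsto\E[\xi e^{\mathrm i\ang{s,Y}}]\big/\sqrt{c_q\|s\|^{1+q}} .
\]
The numerator is continuous and is the Fourier transform of the finite signed measure $A\mapsto\E[\xi\mathbf 1_{\{Y\in A\}}]$. By $M=CC^*$, uniqueness of Fourier transforms, and $\ang{\Lambda b,b}=\E[(\E[\xi\mid Y])^2]$,
\begin{equation}\label{eq:null}
Mb=0\iff C^*b=0\iff\E[\xi\mid Y]=0\ \text{a.s.}\iff\Lambda b=0 .
\end{equation}
The self-adjoint operators $M$ and $\Lambda$ thus have the same null space, so $M$ has rank $d$.

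Now let $b\perp\Gamma\cS$. By linearity, $\eta:=\E[\xi\mid P_\cS X]$ equals $\ang{X,\beta}$ for some $\beta\in\cS$, and hence
\[
\E\eta^2=\E[\eta\xi]=\ang{\Gamma\beta,b}=0 .
\]
Conditional independence gives $\E[\xi\mid Y]=\E[\eta\mid Y]=0$, so $Mb=0$ by \eqref{eq:null}. Thus $M$ vanishes on $(\Gamma\cS)^\perp$, and by self-adjointness $M\cH\subseteq\Gamma\cS$. The left side has dimension $d$ and the right side at most $d$, so they are equal.
\end{proof}

\section{Proof of Lemma \ref{lem:sampling}}

\begin{proof}
Consider
\[
T=\big(X,\ \psi(Y),\ X\otimes X,\ \psi(Y)\otimes X,\ \|Y\|X\big)
\]
as a random element of a direct sum of Hilbert spaces, with the Hilbert--Schmidt norm on the two operator components. By Assumption \ref{as:moment},
\[
\E\|T\|^2=\E\big[\|X\|^2+2\|Y\|+\|X\|^4+2\|Y\|\|X\|^2+\|Y\|^2\|X\|^2\big]<\infty .
\]
Its sample mean $\bar T=(\bar X,\bar\psi,\bar G,\bar C,\bar a)$ satisfies $\E\|\bar T-\E T\|^2\le\E\|T\|^2/n$, because the cross terms vanish by independence.

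Lemma \ref{lem:factor}, applied to the empirical distribution of the pairs $(Z_j,Y_j)$, expresses $\wh M$ through $\bar T$. Together with the definition of $\wh\Gamma$, it gives
\begin{align*}
\text{centered:}\quad&\wh\Gamma=\bar G-\bar X\otimes\bar X,&\wh M&=(\bar C-\bar\psi\otimes\bar X)(\bar C-\bar\psi\otimes\bar X)^*;\\
\text{uncentered:}\quad&\wh\Gamma=\bar G,&\wh M&=\bar C\bar C^*-\bar a\otimes\bar X-\bar X\otimes\bar a .
\end{align*}
In each case $(\wh\Gamma,\wh M)$ is a function of $\bar T$ that does not depend on $n$. This function takes the value $(\Gamma,M)$ at $\E T$, because $\E X=0$. It is built from sums and bounded bilinear products, so it is Lipschitz on bounded sets. Hence there is a constant $L\ge\lambda_1$ such that $\ve\le L\|\bar T-\E T\|$ whenever $\|\bar T-\E T\|\le1$. Since $\delta\le\lambda_1\le L$, the bound $\delta\le L\|\bar T-\E T\|$ holds for every sample. Therefore $\E\delta^2\le L^2\,\E\|T\|^2/n$.
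\end{proof}

\section{Proof of Lemma \ref{lem:approx}}

\begin{proof}
\textbf{Fixed preimages.}
The subspaces $M\cH_m$ increase with $m$, and their union is dense in $M\cH$. By Theorem \ref{thm:image}, $M\cH=\Gamma\cS$ is finite-dimensional, so $M\cH_{m_0}=\Gamma\cS$ for some $m_0$. Choose $u_i\in\cH_{m_0}$ with $Mu_i=\Gamma\beta_i$. Since $\Pi_m$ commutes with $\Gamma$,
\begin{equation}\label{eq:exact}
M_mu_i=\Gamma_m\beta_i\qquad\text{for all }m\ge m_0 .
\end{equation}
Set $K=2+4\max_i\|u_i\|$. If $\ve>\lambda_m/2$, then $K\delta/\lambda_m\ge1\ge\dist(\beta_i,\wh\cS_m)$ and we are done. So assume $\ve\le\lambda_m/2$, in which case $\delta=\ve$.

\textbf{The two empirical operators.}
For $v\in\cH_m$ we have $\ang{\wh\Gamma_mv,v}\ge(\lambda_m-\ve)\|v\|^2\ge\lambda_m\|v\|^2/2$. Therefore
\begin{equation}\label{eq:inverse}
\wh\Gamma_m^\dagger\wh\Gamma_m=\Pi_m,\qquad\|\wh\Gamma_m^\dagger\|\le2/\lambda_m .
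\end{equation}
Next, $\|\wh M_m-M_m\|\le\ve$, and $M_m$ is positive semi-definite of rank at most $d$. So no eigenvalue of $\wh M_m$ is below $-\ve$. At most $d$ of them exceed $\ve$: otherwise the span of their eigenfunctions would contain a unit vector $v$ with $M_mv=0$ and $\ang{\wh M_mv,v}>\ve$. The eigenvalues discarded by $Q$ thus lie in $[-\ve,\ve]$, and
\begin{equation}\label{eq:rank}
\|Q\wh M_m-M_m\|\le\|(I-Q)\wh M_m\|+\|\wh M_m-M_m\|\le2\ve .
\end{equation}

\textbf{A nearby vector.}
The vector $v_i=\wh\Gamma_m^\dagger Q\wh M_mu_i$ belongs to $\wh\cS_m$. By \eqref{eq:exact} and \eqref{eq:inverse},
\[
v_i-\Pi_m\beta_i=\wh\Gamma_m^\dagger\Big[(Q\wh M_m-M_m)u_i-(\wh\Gamma_m-\Gamma_m)\beta_i\Big].
\]
By \eqref{eq:inverse} and \eqref{eq:rank}, the right side has norm at most $(2/\lambda_m)(2\|u_i\|+1)\ve\le K\delta/\lambda_m$. The triangle inequality finishes the proof.
\end{proof}

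\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rates}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The operator norm is at most the Hilbert--Schmidt norm. Since $\dim\wh\cS_m\le d$ and the $\beta_i$ are orthonormal,
\[
\|P_\cS-P_{\wh\cS_m}\|_{\rm HS}^2
=d+\dim\wh\cS_m-2\sum_{i=1}^d\|P_{\wh\cS_m}\beta_i\|^2
\le2\sum_{i=1}^d\dist(\beta_i,\wh\cS_m)^2 .
\]
For the finitely many $m<m_0$, this is at most $2d\lesssim m^{1-2\alpha_2}$. For $m\ge m_0$, Lemmas \ref{lem:sampling} and \ref{lem:approx} and Assumption \ref{as:decay} bound its expectation by
\[
4\sum_{i=1}^d\sum_{j>m}\ang{\beta_i,\phi_j}^2+\frac{4dK^2\,\E\delta^2}{\lambda_m^2}
\lesssim m^{1-2\alpha_2}+\frac{m^{2\alpha_1}}n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Let $m\asymp n^c$ with $0<c\le1/(2\alpha_1+2\alpha_2-1)$. Then $m^{2\alpha_1}/n\lesssim m^{1-2\alpha_2}$, so Theorem \ref{thm:main} gives
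\[
\E\|P_\cS-P_{\wh\cS_m}\|^2\lesssim n^{-c(2\alpha_2-1)} .
\]
The choice $c=(1-2\gamma)/(2\alpha_1+2\alpha_2+1)$ yields \eqref{eq:target}, and $c=1/(2\alpha_1+2\alpha_2-1)$ yields the second claim.
\end{proof}

\end{document}
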